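# An elementary complexity proof for the parabolic target-space algorithm for monotone weighted linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $O(\sqrt n\log(1/\varepsilon))$ iteration bound of E.-Nagy, Illés, Nesterov and Rigó for their Parabolic Target-Space (PTS) algorithm. The setting is theirs: a monotone weighted Linear Complementarity Problem, the greedy target direction, and a strictly feasible start in the neighbourhood used by the algorithm. The proof rests on one identity for the residuals of the barrier, applied to two test directions. It needs neither the existence of weighted centers nor the theory of self-concordant functions, and it gives a smaller constant. As in the original proof, accuracy is measured by a merit function. We also bound the complementarity error, at the price of an explicit factor inside the logarithm, which equals one for zero weights and cannot be omitted in general.

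**Keywords** Interior-point algorithm · Parabolic target space · Monotone weighted linear complementarity problems · Polynomial complexity

**Mathematics Subject Classification** 90C51 · 90C33

## 1 Introduction

The subject of this paper is the *weighted Linear Complementarity Problem*

$$-M\mathbf u+\mathbf v=\mathbf q,\qquad \mathbf u,\mathbf v\ge \mathbf 0,\qquad \mathbf u\mathbf v=\mathbf p, \tag{WLCP}$$

with data $M\in\mathbb R^{n\times n}$, $\mathbf q\in\mathbb R^n$ and $\mathbf p\in\mathbb R^n_+$. We assume throughout that it is *monotone*: $\mathbf x^TM\mathbf x\ge0$ for all $\mathbf x$. The matrix need not be symmetric.

Potra [9] introduced weighted complementarity problems and solved the monotone ones by interior-point algorithms (IPAs). Nesterov [6] proposed the *parabolic target space* (PTS) for linear programming. E.-Nagy, Illés, Nesterov and Rigó [1] extended it to monotone WLCPs. Their main result [1, Theorem 5.3] bounds the number of outer iterations of the resulting IPA by

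$$\frac1\gamma\log_2\frac{\mu^*(\mathbf t^{(0)})}{\varepsilon},\qquad \gamma=\frac{2\kappa}{3(3+\kappa)\sqrt{n+1}}, \tag{1}$$

where $\mu^*$ is a merit function and $\kappa>0$ sets the width of the neighbourhood. Their proof starts from the existence of weighted centers. It compares values, gradients and Hessians at the iterate with those at the exact center, using self-concordance, Fenchel conjugates and the monotonicity of Schur complements. Two further lemmas turn the resulting step length into a decrease of $\mu^*$.

Later papers developed other PTS algorithms. A *universal tangent direction* was introduced for linear programming in [2] and studied further by Nesterov [8]. It was carried over to monotone problems with $\mathbf p=\mathbf 0$ in [3]. Products of symmetric cones were treated in [4]. The closest of these to our argument is [3], which works directly with the residuals of the barrier. It concerns different search directions and a different proximity test, and it still uses weighted centers and self-concordance.

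We prove (1) for the algorithm of [1] without referring to an exact center. The first-order changes of the residuals can be prescribed freely, subject to one linear equation, and the local norm of the corresponding direction is then bounded by a single identity (Lemma 2.2). One prescription shows that the iterate is well centered. A second shows that the predictor step is long, because the predictor direction is the shortest one with the given target component.

Several ingredients are borrowed. Our first test direction is the corrector direction of [2, 3], and the way we extract the smallest residual follows [3, Lemma 4.4]. The second coincides with the universal tangent direction when $\mathbf p=\mathbf 0$ and all residuals are equal. Factoring a barrier along a line is the usual device for hyperbolic barriers, see Güler [5]. Inequality (5) and the damped Newton estimate are textbook facts [7, Chapter 5], which we reprove in a few lines. Our contribution is identity (7) and the use of these directions as certificates for the Newton decrement and the predictor direction.

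The meaning of (1) needs one comment. The proof in [1] shows that $\mu^*\le\varepsilon$ once the iteration number reaches (1), for a start in the neighbourhood $\mathcal N_\lambda(\beta)$. Theorem 5.1 proves this with $5\gamma/4$ in place of $\gamma$. The loop of the algorithm, however, tests $\|\mathbf u\mathbf v-\mathbf p\|\le\varepsilon$. For that test we show that (1) holds for all $\varepsilon$ below an explicit threshold (Corollary 5.2), and that it can fail for larger $\varepsilon$ (Remark 5.1).

Vectors are written in boldface, $\mathbf e$ is the all-one vector, and products, powers and roots of vectors are taken componentwise. The norm $\|\cdot\|$ is Euclidean. The subscripts 1 and 2 on $\nabla$ refer to the variables $\mathbf u$ and $\mathbf t$. We use the increasing functions

$$\omega(s)=s-\ln(1+s)\quad(s\ge0),\qquad \omega_*(s)=-s-\ln(1-s)=\sum_{k\ge2}\frac{s^k}{k}\le\frac{s^2}{2(1-s)}\quad(0\le s<1).$$

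## 2 From the parabolic target space to test directions

### 2.1 The model

We always write $\mathbf v=\mathbf q+M\mathbf u$. For a target $\mathbf t=(w_0,\mathbf w)\in\mathbb R^{1+n}$ and $\mathbf z=(\mathbf u,\mathbf t)$, define the *residuals*

$$r_0(\mathbf z)=w_0-\mathbf u^T\mathbf v,\qquad r_i(\mathbf z)=u_iv_i-w_i^2,\quad i=1,\dots,n.$$

Their sum does not depend on $\mathbf u$:

$$\sum_{i=0}^n r_i(\mathbf z)=w_0-\|\mathbf w\|^2=:\rho(\mathbf t). \tag{2}$$

All sums over $i$ below run from $0$ to $n$. We write $r_i=r_i(\mathbf z)$, $\bar r=\rho(\mathbf t)/(n+1)$ and $r_{\min}=\min_i r_i$.

The iterates lie in the open set $\mathcal D=\{\mathbf z:\mathbf u>\mathbf 0,\ r_0,\dots,r_n>0\}$, on which also $\mathbf v>\mathbf 0$. On $\mathcal D$ put

$$F(\mathbf z)=-\sum_i\ln r_i,\qquad \phi(\mathbf t)=-(n+1)\ln\bar r,\qquad \Psi(\mathbf z)=F(\mathbf z)-\phi(\mathbf t)=\sum_i\ln\frac{\bar r}{r_i}.$$

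The arithmetic-geometric mean inequality gives $\Psi\ge0$. In [1], $\phi(\mathbf t)$ is defined by minimizing $F(\cdot,\mathbf t)$. Remark 4.1 shows that the two definitions agree.

### 2.2 The residuals along a line

For a direction $\mathbf h=(\Delta\mathbf u,\Delta\mathbf t)$ with $\Delta\mathbf t=(\Delta w_0,\Delta\mathbf w)$, let $\|\mathbf h\|_{\mathbf z}^2=\mathbf h^T\nabla^2F(\mathbf z)\mathbf h$.

**Lemma 2.1** *Let $\mathbf z\in\mathcal D$. For every $\mathbf h$ there are real numbers $x_i,y_i$ such that, for all $\alpha\in\mathbb R$,*

$$r_i(\mathbf z+\alpha\mathbf h)=r_i\,(1+\alpha x_i)(1+\alpha y_i),\qquad i=0,\dots,n. \tag{3}$$

*They satisfy*

$$\nabla F(\mathbf z)^T\mathbf h=-\sum_i(x_i+y_i),\qquad \|\mathbf h\|_{\mathbf z}^2=\sum_i(x_i^2+y_i^2). \tag{4}$$

*If $\alpha\ge0$ and $\alpha\|\mathbf h\|_{\mathbf z}<1$, then $\mathbf z+\alpha\mathbf h\in\mathcal D$ and*

$$F(\mathbf z+\alpha\mathbf h)\le F(\mathbf z)+\alpha\nabla F(\mathbf z)^T\mathbf h+\omega_*(\alpha\|\mathbf h\|_{\mathbf z}). \tag{5}$$

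*Proof* The left-hand side of (3) is a polynomial in $\alpha$ of degree at most two, positive at $0$. For $i=0$ it is concave by monotonicity. For $i\ge1$ it equals $\det(A+\alpha B)$, where $A=\left(\begin{smallmatrix}u_i&w_i\\ w_i&v_i\end{smallmatrix}\right)$ is positive definite and $B$ is symmetric. In both cases its roots are real, which gives (3). Differentiating the logarithm of (3) gives (4).

If $\alpha\|\mathbf h\|_{\mathbf z}<1$, all factors in (3) stay positive along the segment. Hence no $u_i$ vanishes on it, and it lies in $\mathcal D$. Finally, expand the logarithms in powers of $\alpha$ and use $\sum_i(|x_i|^k+|y_i|^k)\le\|\mathbf h\|_{\mathbf z}^k$ for $k\ge2$. This gives (5). □

For $\mathbf z\in\mathcal D$, the linear map $L\mathbf x=\mathbf v\mathbf x+\mathbf u\,(M\mathbf x)$ is invertible. Indeed, $L\mathbf x=\mathbf 0$ implies $\mathbf x^T(\mathbf v\mathbf x/\mathbf u)+\mathbf x^TM\mathbf x=0$, so $\mathbf x=\mathbf 0$. The next lemma is the key to the analysis.

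**Lemma 2.2 (Test directions)** *Let $\mathbf z\in\mathcal D$, and let $\Delta\mathbf t$ and $a_0,\dots,a_n\in\mathbb R$ satisfy $\sum_ir_ia_i=\nabla\rho(\mathbf t)^T\Delta\mathbf t$. Then there is a direction $\mathbf h=(\Delta\mathbf u,\Delta\mathbf t)$ with*

$$\nabla F(\mathbf z)^T\mathbf h=-\sum_ia_i,\qquad r_{\min}\|\mathbf h\|_{\mathbf z}^2\le\sum_ir_ia_i^2+2\|\Delta\mathbf w\|^2. \tag{6}$$

*Proof* Choose $\Delta\mathbf u$ so that $(L\Delta\mathbf u)_i=r_ia_i+2w_i\Delta w_i$ for $i\ge1$. Then the derivative of $r_i$ along $\mathbf h$ is $r_ia_i$ for $i\ge1$. By (2) and the hypothesis, the same holds for $i=0$. Thus $x_i+y_i=a_i$ in (3).

Summing (3) over $i$ and comparing the coefficients of $\alpha^2$ by means of (2), we get $\sum_ir_ix_iy_i=-\|\Delta\mathbf w\|^2$. Therefore

$$\sum_ir_i\,(x_i^2+y_i^2)=\sum_ir_ia_i^2+2\|\Delta\mathbf w\|^2, \tag{7}$$

and (6) follows from (4). □

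## 3 The parabolic target-space algorithm

The matrix $\nabla^2_{11}F(\mathbf z)$ is positive definite. Indeed, if $\|(\Delta\mathbf u,\mathbf 0)\|_{\mathbf z}=0$, then all $x_i,y_i$ vanish by (4), so $L\Delta\mathbf u=\mathbf 0$ and $\Delta\mathbf u=\mathbf 0$. We can therefore define the partial Newton decrement and its neighbourhood,

$$\lambda(\mathbf z)=\left(\nabla_1F(\mathbf z)^T[\nabla^2_{11}F(\mathbf z)]^{-1}\nabla_1F(\mathbf z)\right)^{1/2},\qquad \mathcal N_\lambda(\beta)=\{\mathbf z\in\mathcal D:\lambda(\mathbf z)\le\beta\}.$$

By the Cauchy–Schwarz inequality,

$$|\nabla F(\mathbf z)^T\mathbf h|\le\lambda(\mathbf z)\,\|\mathbf h\|_{\mathbf z}\qquad\text{whenever }\mathbf h=(\Delta\mathbf u,\mathbf 0). \tag{8}$$

Let $\mathbf w^*=\sqrt{\mathbf p}$ and $\mathbf t^*=(\|\mathbf w^*\|^2,\mathbf w^*)$. The following is the algorithm of [1], with the greedy target direction for which (1) is stated.

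> **Algorithm 1**
>
> **Input:** $\mathbf z=\mathbf z^{(0)}\in\mathcal D$, $\ \varepsilon>0$, $\ \beta\in(0,1)$, $\ \delta_u\ge\delta_l>\beta^2/(1-\beta)$.
>
> **While** $\|\mathbf u\mathbf v-\mathbf p\|>\varepsilon$, perform an *outer iteration*:
>
> 1. *Predictor.* Put $\Delta\mathbf t=\mathbf t^*-\mathbf t$ and $\mathbf d=\left(-[\nabla^2_{11}F(\mathbf z)]^{-1}\nabla^2_{12}F(\mathbf z)\Delta\mathbf t,\ \Delta\mathbf t\right)$. Choose any $\alpha>0$ with $\mathbf z+\alpha\mathbf d\in\mathcal D$ and $\delta_l\le\Psi(\mathbf z+\alpha\mathbf d)\le\delta_u$. Set $\mathbf z:=\mathbf z+\alpha\mathbf d$.
> 2. *Corrector.* While $\lambda(\mathbf z)>\beta$, set $\mathbf u:=\mathbf u-\dfrac{1}{1+\lambda(\mathbf z)}[\nabla^2_{11}F(\mathbf z)]^{-1}\nabla_1F(\mathbf z)$.

The parameter range above contains that of [1]. Remark 4.2 deals with the existence of $\alpha$.

Any strictly feasible pair $(\mathbf u,\mathbf v)$ yields a start in $\mathcal N_\lambda(\beta)$. As in [1], take

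$$\xi=\min_{1\le i\le n}u_iv_i,\qquad \mathbf w=\sqrt{\mathbf u\mathbf v-\xi\mathbf e},\qquad w_0=\mathbf u^T\mathbf v+\xi. \tag{9}$$

All residuals then equal $\xi$, so $\Psi=0$. Hence $\mathbf u$ minimizes $F(\cdot,\mathbf t)$, and $\lambda=0$.

## 4 Analysis of Algorithm 1

### 4.1 Analysis of the corrector step

The first test direction moves every residual towards the mean.

**Lemma 4.1** *If $\mathbf z\in\mathcal N_\lambda(\beta)$ with $0<\beta<1$, then*

$$r_{\min}\ge(1-\beta)\,\bar r\qquad\text{and}\qquad\Psi(\mathbf z)\le\frac{\beta^2}{1-\beta}.$$

*Proof* Put $a_i=\bar r/r_i-1$ and $S=\sum_ia_i$. Then $\sum_ir_ia_i=0$ and $\sum_ir_ia_i^2=\sum_i(\bar r-r_i)a_i=\bar rS$. Lemma 2.2 with $\Delta\mathbf t=\mathbf 0$, together with (8), gives $S\le\beta\sqrt{\bar rS/r_{\min}}$, that is, $S\le\beta^2\bar r/r_{\min}$. Keeping a single term of $\sum_ir_ia_i^2$, we obtain

$$\frac{(\bar r-r_{\min})^2}{r_{\min}}\le\bar rS\le\frac{\beta^2\bar r^2}{r_{\min}}.$$

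This is the first claim. The second follows from $\Psi(\mathbf z)=\sum_i\ln(1+a_i)\le S\le\beta^2\bar r/r_{\min}$. □

**Lemma 4.2** *A corrector step from $\mathbf z\in\mathcal D$ stays in $\mathcal D$ and decreases $\Psi$ by at least $\omega(\lambda(\mathbf z))$. Hence an outer iteration contains at most $\delta_u/\omega(\beta)$ corrector steps.*

*Proof* Write $\lambda=\lambda(\mathbf z)$. The Newton direction $\mathbf h$ leaves $\mathbf t$ fixed and has $\nabla F(\mathbf z)^T\mathbf h=-\lambda^2$ and $\|\mathbf h\|_{\mathbf z}=\lambda$. By (5), the step changes $\Psi$ by at most

$$-\frac{\lambda^2}{1+\lambda}+\omega_*\!\left(\frac{\lambda}{1+\lambda}\right)=-\omega(\lambda).$$

The count follows because $\Psi\le\delta_u$ after the predictor step and $\Psi\ge0$ always. □

**Remark 4.1** Continue the corrector steps indefinitely from any $(\mathbf u,\mathbf t)\in\mathcal D$. Lemma 4.2 forces $\lambda\to0$, and then Lemma 4.1 forces $\Psi\to0$. Thus $\phi(\mathbf t)$ is the infimum of $F(\cdot,\mathbf t)$, and our $\Psi$ is the proximity measure of [1].

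### 4.2 Analysis of the predictor step

Put $\theta=\|\mathbf w-\mathbf w^*\|^2/\rho(\mathbf t)$. Expanding the square shows that along $\Delta\mathbf t=\mathbf t^*-\mathbf t$,

$$\rho(\mathbf t+\alpha\Delta\mathbf t)=\rho(\mathbf t)\,(1-\alpha)(1+\alpha\theta). \tag{10}$$

In particular, every admissible step length satisfies $\alpha<1$. The second test direction changes all residuals at the same relative rate.

**Lemma 4.3** *Let $\mathbf z\in\mathcal N_\lambda(\beta)$ with $0<\beta<1$, and let $\alpha\ge0$. If*

$$s:=\alpha\,(1+\theta)\sqrt{\frac{n+1}{1-\beta}}<1,$$

*then $\mathbf z+\alpha\mathbf d\in\mathcal D$ and*

$$\Psi(\mathbf z+\alpha\mathbf d)\le\frac{\beta^2}{1-\beta}+\beta s+\omega_*(s).$$

*Proof* By (10), Lemma 2.2 applies to $\Delta\mathbf t$ with $a_0=\dots=a_n=\theta-1$. It gives a direction $\mathbf h$ with

$$\nabla F(\mathbf z)^T\mathbf h=(n+1)(1-\theta),\qquad r_{\min}\|\mathbf h\|_{\mathbf z}^2\le\rho(\mathbf t)\left[(\theta-1)^2+2\theta\right]\le\rho(\mathbf t)(1+\theta)^2.$$

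Hence $\alpha\|\mathbf h\|_{\mathbf z}\le s$ by Lemma 4.1.

By the definition of $\mathbf d$, the $\mathbf u$-component of $\nabla^2F(\mathbf z)\mathbf d$ is zero. The $\mathbf t$-component of $\mathbf d-\mathbf h$ is zero as well. Therefore

$$\|\mathbf h\|_{\mathbf z}^2=\|\mathbf d\|_{\mathbf z}^2+\|\mathbf d-\mathbf h\|_{\mathbf z}^2,$$

so both $\alpha\|\mathbf d\|_{\mathbf z}$ and $\alpha\|\mathbf d-\mathbf h\|_{\mathbf z}$ are at most $s$.

Next, (10) and $\ln(1+x)\le x$ give

$$\phi(\mathbf t+\alpha\Delta\mathbf t)\ge\phi(\mathbf t)+\alpha(n+1)(1-\theta)=\phi(\mathbf t)+\alpha\nabla F(\mathbf z)^T\mathbf h.$$

Subtracting this from (5), written for $\mathbf d$, we get

$$\Psi(\mathbf z+\alpha\mathbf d)\le\Psi(\mathbf z)+\alpha\nabla F(\mathbf z)^T(\mathbf d-\mathbf h)+\omega_*(s).$$

Bound the first term by Lemma 4.1 and the second by (8). □

**Remark 4.2** For $\mathbf z\in\mathcal N_\lambda(\beta)$, an admissible step length exists unless $\mathbf z+\mathbf d$ solves the problem exactly. To see this, let $\bar\alpha$ be the first value at which $\mathbf z+\alpha\mathbf d$ leaves $\mathcal D$. By (10), $\bar\alpha\le1$. At that point $\mathbf u$, $\mathbf v$ and all residuals are nonnegative, and some residual vanishes.

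If $\bar\alpha<1$, then $\phi$ stays bounded and $\Psi\to\infty$ as $\alpha\uparrow\bar\alpha$. Since $\Psi(\mathbf z)<\delta_l$ by Lemma 4.1, the value $\delta_l$ is attained. If $\bar\alpha=1$, then all residuals vanish by (2), so $\mathbf u\mathbf v=\mathbf p$ at $\mathbf z+\mathbf d$. When no admissible step exists, we let the algorithm stop with this solution.

## 5 Iteration bounds for Algorithm 1

The merit function of [1] is

$$\mu^*(\mathbf t)=\frac{\ell^*(\mathbf t)^2}{\rho(\mathbf t)}\ge\ell^*(\mathbf t),\qquad\text{where}\quad\ell^*(\mathbf t)=\rho(\mathbf t)+\|\mathbf w-\mathbf w^*\|^2.$$

The function $\ell^*$ is affine and vanishes at $\mathbf t^*$, so a predictor step multiplies it by $1-\alpha$. Together with (10), this gives

$$\frac{\mu^*(\mathbf t)}{\mu^*(\mathbf t+\alpha\Delta\mathbf t)}=\frac{1+\alpha\theta}{1-\alpha}\ge1+\alpha(1+\theta),\qquad0\le\alpha<1. \tag{11}$$

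Let $\mathbf z^{(k)}$ be the point after $k$ outer iterations, and put

$$\mu_0=\mu^*(\mathbf t^{(0)}),\qquad C=1+\frac{2\,\|\mathbf w^*(\mathbf w^{(0)}-\mathbf w^*)\|}{\ell^*(\mathbf t^{(0)})}.$$

Note that $C=1$ if $\mathbf p=\mathbf 0$.

**Theorem 5.1** *Let (WLCP) be monotone. Let $\beta=\frac14$, $\kappa>0$ and $\delta_u\ge\delta_l=\frac{2+\kappa^2}{8}$, let $\gamma$ be as in (1), and let $\mathbf z^{(0)}\in\mathcal N_\lambda(\beta)$. Then each outer iteration of Algorithm 1 contains at most $\delta_u/\omega(\frac14)$ corrector steps, and the iterates satisfy*

$$\mu^*(\mathbf t^{(k)})\le2^{-5\gamma k/4}\mu_0,\qquad\|\mathbf u^{(k)}\mathbf v^{(k)}-\mathbf p\|\le C\,\mu^*(\mathbf t^{(k)}). \tag{12}$$

*In particular, $\mu^*(\mathbf t^{(k)})\le\varepsilon$ whenever $k\ge\frac1\gamma\log_2\frac{\mu_0}{\varepsilon}$. For $\varepsilon\le C\mu_0$, the algorithm stops after at most*

$$\left\lceil\frac{4}{5\gamma}\log_2\frac{C\mu_0}{\varepsilon}\right\rceil$$

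*outer iterations.*

*Proof* Lemma 4.2 bounds the number of corrector steps, and every outer iteration starts in $\mathcal N_\lambda(\frac14)$. If $s\le\kappa/(2+\kappa)$ in Lemma 4.3, then

$$\Psi(\mathbf z+\alpha\mathbf d)\le\frac1{12}+\frac s4+\frac{s^2}{2(1-s)}\le\frac1{12}+\frac{s}{2(1-s)}\le\frac1{12}+\frac\kappa4<\frac{2+\kappa^2}{8}=\delta_l,$$

where the last step uses $2\kappa\le1+\kappa^2$. Every admissible step therefore has $s>\kappa/(2+\kappa)$, which means

$$\alpha(1+\theta)>\frac{\sqrt3\,\kappa}{2(2+\kappa)\sqrt{n+1}}>\frac{3\sqrt3}{4}\,\gamma>\frac54\,\gamma.$$

We have $\gamma<\frac12$, and $1+x\ge2^x$ on $[0,1]$. So by (11), each outer iteration divides $\mu^*$ by at least $2^{5\gamma/4}$. This is the first inequality in (12).

For the second, write

$$\mathbf u\mathbf v-\mathbf p=(r_1,\dots,r_n)^T+(\mathbf w-\mathbf w^*)^2+2\,\mathbf w^*(\mathbf w-\mathbf w^*).$$

Bounding the norms of the first two vectors by the sums of their entries, we get

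$$\|\mathbf u\mathbf v-\mathbf p\|\le\ell^*(\mathbf t)+2\|\mathbf w^*(\mathbf w-\mathbf w^*)\|.$$

Each outer iteration multiplies both terms on the right by $1-\alpha$. Their sum is therefore $C\ell^*(\mathbf t)\le C\mu^*(\mathbf t)$ at every iterate. The remaining claims follow from (12). □

For small $\varepsilon$, the improved constant absorbs the factor $C$, the rounding, and an uncentered start.

**Corollary 5.2** *Take the assumptions of Theorem 5.1, but let $\mathbf z^{(0)}$ be any point of $\mathcal D$ at which the first predictor step can be made. Then the iteration bounds of Theorem 5.1 hold with one additional iteration. If $\varepsilon\le\mu_0/(2C)^5$, then Algorithm 1 stops after at most $\frac1\gamma\log_2\frac{\mu_0}{\varepsilon}$ outer iterations.*

*Proof* The first iteration ends in $\mathcal N_\lambda(\beta)$, leaves the value of $C$ unchanged, and does not increase $\mu^*$, by (11). This proves the first claim. Now let $\Lambda=\log_2(\mu_0/\varepsilon)\ge5\log_2(2C)$. Since $\gamma<\frac12$, the number $K$ of outer iterations satisfies

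$$\gamma K\le2\gamma+\tfrac45(\Lambda+\log_2C)\le\log_2(2C)+\tfrac45\Lambda\le\Lambda.\qquad\square$$

**Remark 5.1** For the test $\|\mathbf u\mathbf v-\mathbf p\|\le\varepsilon$, the bound (1) cannot hold for all $\varepsilon\le\mu_0$, even after rounding up. Take $n=2$, $M=0$, $\mathbf q=\mathbf e$, $\mathbf p=(c^2,0)$ with $c\ge2$, and $\mathbf u^{(0)}=((c+1)^2+1,\,1)$. Rule (9) gives $\mathbf w^{(0)}=(c+1,0)$, $\rho=3$, $\ell^*=4$ and $\mu_0=16/3$. For $\varepsilon=16/3$ the bound (1) is zero, whereas $\|\mathbf u^{(0)}\mathbf v^{(0)}-\mathbf p\|\ge2c+2>\varepsilon$.

## 6 Conclusion

For monotone WLCPs, the complexity bound of the greedy PTS algorithm follows from identity (7) and two choices of the numbers $a_i$. The choice $a_i=\bar r/r_i-1$ controls centrality, and the choice $a_i=\theta-1$ controls the predictor step. All derivatives are taken at the current iterate, so no exact center is needed.

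Monotonicity is used twice: for the real roots of $r_0$ along a line, and for the invertibility of $L$. The second property persists for sufficient matrices. The first is therefore the step that an extension to sufficient WLCPs, a question raised in [1], would have to replace.
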